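# Smoothing Without Fading Memory: Nonexpansive Systems and the Shape of the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the noisy output of an unknown Lipschitz state-space system can be smoothed when the system has bounded order but need not forget its past. The state is hidden, the input is arbitrary, and the state map is nonexpansive in a given norm. The answer depends on the norm through the smallest volume $v(\lambda)$ of a cap of width $\lambda$ cut from the unit ball. With $k$ states, $p$ inputs and $n$ observations, the minimax squared error is the solution $r$ of $n\,r^{(3p+k)/2}v(r)=1$. This holds within a factor of order $\log n$ for every norm, and within a constant for all $l_s$ and polyhedral norms. The rate is $n^{-2/(3p+2k+1)}$ in the Euclidean norm and $n^{-2/(3p+3k)}$ in $l_1$ and $l_\infty$, and least squares attains it. We also find the rate for every Lipschitz constant $\rho\ge 1/2$, through the transition from contraction to expansion.

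## 1 Introduction

Bartlett and Kulkarni [1] studied the recovery of a system's output $f_1,\dots,f_n$ from its input and from noisy observations $y_t=f_t+e_t$. For linear systems with bounded outputs, they showed that a bound on the order is enough, with no stability margin. For Lipschitz nonlinear systems they assumed fading memory. In this paper we ask whether a bound on the order can replace fading memory in the nonlinear case too, and at what price.

We consider systems $x_t=g(x_{t-1},u_t)$, $f_t=h(x_t)$ with a bounded state in $\mathbb R^k$ and an input in $\mathbb R^p$. The Lipschitz maps $g$ and $h$ and the initial state are unknown. Let $\rho$ be the Lipschitz constant of $g$ in the state. For fixed $\rho<1$ the error has the usual order $n^{-2/(k+p+2)}$, in every norm. For fixed $\rho>1$ it does not tend to zero. The main case is $\rho=1$, which includes saturating integrators and other systems that remember an input forever. Here smoothing is possible, and the exponent depends on the norm.

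| Norm | Minimax squared error at $\rho=1$ |
|---|---|
| $l_s$, $2\le s<\infty$ | $n^{-2/(3p+2k+1)}$ |
| $l_s$, $1\le s\le2$ | $n^{-2/(3p+k+2+2(k-1)/s)}$ |
| $l_\infty$, or any polyhedral norm | $n^{-2/(3p+3k)}$ |
| any norm (within $O(\log n)$) | the root of $n\,r^{(3p+k)/2}v(r)=1$ |

The natural approach is to approximate $g$ uniformly and correct the state from time to time. This gives $n^{-2/(3p+3k+2)}$, which is not optimal for any norm. We use a weaker kind of approximation. If two nonexpansive maps agree at a point lying almost on the segment between two states, they cannot pull those states much further apart. So it suffices to know $g$ on a set that passes close to every segment, and the caps of the unit ball govern the size of that set. For the lower bound we construct a system that stores about as many bits as this description uses, and an input that reads them out.

Several lines of work are related. McGoff and Nobel [2] prove that least squares is consistent for autonomous families of zero entropy, and Lalley and Nobel [3] give obstructions to denoising chaotic orbits. Ziemann, Sandberg and Matni [4] obtain nonparametric rates when the state is observed, with bounds for contractions that diverge as $\rho\to1$. Dogariu, Brahmbhatt and Hazan [5] predict autonomous nonexpansive systems, with a loss bound that involves a condition number of the individual system. Pan, Hutter and Bölcskei [6] compute the metric entropy of Lipschitz fading memory classes. We know of no earlier minimax rate for the present class. We regard Theorem 11 of [1] as a qualitative statement, since its displayed rate omits the entropy of the Lipschitz maps.

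Some of our tools are borrowed. Points placed on separating hyperplanes were used by Le and Solomon [7] to build Euclidean spanners. Periodic correction of a state estimate is standard in work on estimation entropy [8]. The comparison between caps and symmetric intersections is classical [9], and Lemma 4 is a volumetric analogue of a result of Figiel [10].

## 2 Smoothing Problems

Fix $k,p\ge1$ and put $d=k+p$. Let $\|\cdot\|$ be a norm on $\mathbb R^k$ with closed unit ball $B$, and normalize volume so that $\operatorname{vol}B=1$. Let $U=[-1,1]^p$, with the maximum norm $|\cdot|$. For sequences, write $\langle a,b\rangle_n=\frac1n\sum_ta_tb_t$ and $\|a\|_n^2=\langle a,a\rangle_n$.

**Definition 1** *The class $F_\rho$ consists of the systems $x_t=g(x_{t-1},u_t)$, $f_t=h(x_t)$ in which $x_0\in B$, the map $h:B\to[-1,1]$ is 1-Lipschitz, and $g:\mathbb R^k\times U\to\mathbb R^k$ satisfies $g(B\times U)\subseteq B$ and*
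$$\|g(x,u)-g(x',u')\|\le\rho\|x-x'\|+|u-u'|.\tag{1}$$

We observe the input $u\in U^n$ and $y_t=f_t+e_t$ for $t=1,\dots,n$. The $e_t$ are i.i.d. with $Ee^{se_t}\le e^{\sigma^2s^2/2}$ for all real $s$. For lower bounds we also assume a density with finite Fisher information $I$. Gaussian noise qualifies, as does bounded noise with density $\cos^2(\pi s/2)$ on $[-1,1]$.

**Definition 2** *The* minimax smoothing error *is*
$$R_n(\rho)=\sup_{u\in U^n}\ \inf_{\hat f}\ \sup_{f\in F_\rho}E\|\hat f-f\|_n^2,$$
*where the infimum is over all estimators. Let $F_{\rho|u}\subset\mathbb R^n$ be the closure of the set of outputs for input $u$. As in [1], an* empirical estimator *returns a point of $F_{\rho|u}$ nearest to $y$.*

We write $N(S,\epsilon)$ for the $\epsilon$-covering number of $S\subset\mathbb R^n$ under $\|\cdot\|_n$. Estimators are assumed measurable.

**Definition 3** *For $0<\lambda\le1$, the* cap function *is*
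$$v(\lambda)=\min_{\|\varphi\|_*=1}\operatorname{vol}\{x\in B:\varphi(x)\ge1-\lambda\},$$
*where $\varphi$ ranges over linear functionals. The norm is* regular of type $q\in[1,2]$ *if, for some $K\ge1$, all unit vectors $w$, all $y$ and all $\lambda$,*
$$\|w+y\|+\|w-y\|\le2+K\|y\|^q,\qquad v(\lambda)\le K\lambda^{1+(k-1)/q}.$$

The positive constants $c,C,n_0$ depend only on $k$, $p$ and the noise law, and on $K$ when regularity is used. We put $\Lambda_\lambda=1$ for a regular norm and $\Lambda_\lambda=\log(4/\lambda)$ otherwise. We also fix an Auerbach basis $b_1,\dots,b_k$. This is a basis of unit vectors for which $x=\sum_ix^ib_i$ satisfies $\max_i|x^i|\le\|x\|\le k\max_i|x^i|$.

**Lemma 4** *For $t,\lambda\in(0,1]$, we have $t^kv(\lambda)\le v(t\lambda)\le Ct^{(k+1)/2}v(\lambda)$.*

**Proof:** Let $\varphi$ have dual norm one, and choose $w\in B$ with $\varphi(w)=1$. Shrinking the cap of width $\lambda$ towards $w$ by the factor $t$ puts it inside the cap of width $t\lambda$. This proves the first inequality.

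For the second we may assume $t<1/2$, since $v$ is nondecreasing. Let $\varphi$ define a smallest cap $W$ of width $\lambda$. By John's theorem, there is a Euclidean norm $|\cdot|_E$ whose unit ball $E$ contains $W-W$ and has volume at most $(2k)^kv(\lambda)$. As $W\supseteq w+\frac\lambda2(B-w)$, we have $E\supseteq\lambda B$.

Let $x^*$ maximize $\varphi(x)+\frac\lambda8|x-w|_E^2$ over $W$, and put $\xi(y)=\varphi(y)+\frac\lambda4\langle x^*-w,y\rangle_E$. Then $3/4\le\|\xi\|_*\le5/4$ and $\varphi(x^*)\ge1-\lambda/8$. Expanding the square gives
$$\xi(x^*-x)\ge\tfrac\lambda8|x-x^*|_E^2\qquad(x\in W).$$
If $x\in W$ has $\varphi(x)=1-\lambda$, then $\xi(x^*-x)\ge\frac78\lambda-\frac14\lambda=\frac58\lambda$. By convexity the same bound holds on $B\setminus W$. Hence $x^*$ maximizes $\xi$ over $B$.

The cap of width $t\lambda$ defined by $\xi/\|\xi\|_*$ is $\{x\in B:\xi(x^*-x)\le t\lambda\|\xi\|_*\}$. It lies in $W$, and therefore in $x^*+\sqrt{10t}\,E$. Since $E\supseteq\lambda B$, it also lies in a slab of $|\cdot|_E$-width at most $t$. So its volume is at most $Ct^{(k+1)/2}\operatorname{vol}E$. ■

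In particular $v$ is continuous, and $v(1)=1/2$. For $n\ge2$, define $r_n\in(0,1]$ by
$$n\,r_n^{(3p+k)/2}\,v(r_n)=1.\tag{2}$$
Lemma 4 gives $cn^{-2/(3p+2k+1)}\le r_n\le Cn^{-2/(3d)}$, so $r_n\ge cn^{-1/3}$. We write $\Lambda=\Lambda_{r_n}$, which is at most $C\log n$.

## 3 Deterministic Bounds

The quantity
$$M(\epsilon,\lambda)=\frac{1}{\epsilon^{d}\lambda^{p-1}v(\lambda)}$$
measures the information needed to follow a system to accuracy $\epsilon$ for $1/\lambda$ steps. The two theorems of this section establish this from above and from below.

**Theorem 5** *Suppose that $\epsilon,\lambda\in(0,1]$ and $\rho\le1+\lambda$. There is a set $\mathcal E$ of causal maps from $U^n$ to $[-1,1]^n$ with*
$$\log|\mathcal E|\le C\big(\Lambda_\lambda M(\epsilon,\lambda)+n\lambda\big)$$
*such that, for every system in $F_\rho$ and every input, some member of $\mathcal E$ has output within $60\epsilon$ of $f_t$ for all $t\le n$. If $\rho\le1-\lambda$, the term $n\lambda$ can be omitted.*

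Call a finite set $Z\subset\mathbb R^k$ an $(\epsilon,\lambda)$-*relay* if, whenever $x,x'\in B$ and $\|x-x'\|=\epsilon$, some $z\in Z$ satisfies
$$\|x-z\|+\|z-x'\|\le(1+\lambda)\epsilon.$$
The proof needs a small relay, which the next two lemmas supply.

**Lemma 6** *For $\|w\|=1$ and $0<\lambda\le1$, the set $D_w(\lambda)=\{y:\|w+y\|+\|w-y\|\le2+\lambda\}$ has volume at least $8^{-k}v(\lambda)/\lambda$.*

**Proof:** Put $B_x=\{y:\|x+y\|\le1,\ \|x-y\|\le1\}$ and $\bar x=(1-\lambda/2)w$. By the Brunn–Minkowski inequality, the set $\{x:\operatorname{vol}B_x>\operatorname{vol}B_{\bar x}\}$ is convex. So there is a half-space, with $\bar x$ on its boundary, whose interior misses this set. Its intersection $W$ with $B$ has volume at least $v(\lambda/2)$. The substitution $(x,y)\mapsto(x+y,x-y)$ shows that
$$2^{-k}(\operatorname{vol}W)^2\le\int_W\operatorname{vol}B_x\,dx\le\operatorname{vol}W\cdot\operatorname{vol}B_{\bar x}.$$
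Thus $\operatorname{vol}B_{\bar x}\ge4^{-k}v(\lambda)$.

The convex set $D_w(\lambda)$ contains $B_{\bar x}$ and $[-w,w]$. It therefore contains $\frac12B_{\bar x}+\frac{j\lambda}2w$ for all integers $0\le j\le1/\lambda$. If $\varphi(w)=\|\varphi\|_*=1$, then $|\varphi|\le\lambda/2$ on $B_{\bar x}$. So these translates have disjoint interiors, and there are at least $1/\lambda$ of them. ■

**Lemma 7** *There is an $(\epsilon,\lambda)$-relay of size at most $C\Lambda_\lambda\,\epsilon^{-k}\lambda/v(\lambda)$.*

**Proof:** Write the two endpoints as $m\pm\frac\epsilon2w$. Cover $B$ by $C\epsilon^{-k}$ balls of radius $\epsilon/2$, and rescale each of them to $B$. It suffices to find $C\Lambda_\lambda\lambda/v(\lambda)$ points meeting $m+D_w(2\lambda)$ for all $m\in B$ and all unit $w$.

Moving each of $m$ and $w$ by at most $\lambda/4$ changes the sum of distances by at most $\lambda$. So it is enough to meet $m+D_w(\lambda)$ for the $(C/\lambda)^{2k}$ pairs in a net. These sets lie in $3B$. By Lemma 6, a sample of $J$ independent uniform points of $3B$ misses a given one with probability at most $\exp(-24^{-k}Jv(\lambda)/\lambda)$. A union bound proves the claim with the factor $\log(4/\lambda)$.

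Now suppose that the norm is regular, and put $\eta=(\lambda/K)^{1/q}/3$. Consider the $O(1/\epsilon)$ hyperplanes of the form $x^i=j\epsilon/(3k)$, $j\in\mathbb Z$, that meet $B$. On each, choose $O((\eta\epsilon)^{1-k})$ points forming an $\eta\epsilon$-net of its intersection with $B$.

The middle third of a segment $[x,x']\subset B$ of length $\epsilon$ meets one of these hyperplanes, say at $m$. Take a net point $z$ within $\eta\epsilon$ of $m$. The two points $m\pm(x'-x)/3$ lie on the segment, so
$$\|x-z\|+\|z-x'\|\le\tfrac\epsilon3+\tfrac\epsilon3\big(2+K(3\eta)^q\big)\le(1+\lambda)\epsilon.$$
The number of points is at most $C\epsilon^{-k}\lambda^{-(k-1)/q}\le C\epsilon^{-k}\lambda/v(\lambda)$. ■

**Proof: (of Theorem 5)** Let $Z$ be the relay of Lemma 7. We may discard its points outside $3B$. For $z\in Z$, the section $g(z,\cdot)$ is a 1-Lipschitz map from $U$ to $5B$.

We use the entropy bound for Lipschitz functions [11], in Auerbach coordinates. It partitions such sections into $\exp(C(\lambda\epsilon)^{-p})$ sets of uniform diameter at most $\lambda\epsilon$. It also partitions the output maps $h$ into $\exp(C\epsilon^{-k})$ sets of uniform diameter at most $\epsilon$. Call two pairs $(g,h)$ equivalent if their output maps fall in the same set, and so do their sections at each $z\in Z$. Since $\lambda/v(\lambda)\ge c$, there are at most $\exp(C\Lambda_\lambda M(\epsilon,\lambda))$ classes. Choose a representative from each.

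Let $(\hat g,\hat h)$ represent $(g,h)$. For $x,\hat x\in B$ and $z\in Z$,
$$\|g(x,u)-\hat g(\hat x,u)\|\le\rho\|x-z\|+\lambda\epsilon+\rho\|z-\hat x\|.$$
If $\|x-\hat x\|\ge\epsilon$, apply the relay property to a subsegment of length $\epsilon$. This gives $z$ with $\|x-z\|+\|z-\hat x\|\le\|x-\hat x\|+\lambda\epsilon$. Otherwise, apply it to any segment in $B$ of length $\epsilon$ starting at $x$. Then $z$ is within $2\epsilon$ of $x$, and the sum is at most $5\epsilon$. In both cases, as $\rho\le2$,
$$\|g(x,u)-\hat g(\hat x,u)\|\le\rho\max\{\|x-\hat x\|,5\epsilon\}+3\lambda\epsilon.\tag{3}$$

Fix a maximal $\epsilon$-separated set $X\subset B$. Run $\hat g$ from a point of $X$ within $\epsilon$ of $x_0$, and put $\Delta_t=\max\{\|x_t-\hat x_t\|,5\epsilon\}$. If $\rho\le1-\lambda$, then (3) gives $\Delta_t=5\epsilon$ for all $t$. In general it gives
$$\Delta_t+3\epsilon\le(1+\lambda)(\Delta_{t-1}+3\epsilon),$$
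so $\Delta_t\le57\epsilon$ for $t\le L=\lceil1/\lambda\rceil$.

After every $L$ steps, replace $\hat x_t$ by a point of $X$ within $\epsilon$ of $x_t$. That point is among the at most $117^k$ points of $X$ within $58\epsilon$ of $\hat x_t$. We record its index in this list.

A member of $\mathcal E$ is specified by a representative, an initial point, and at most $n\lambda$ indices, with an invalid index meaning no correction. No indices are needed when $\rho\le1-\lambda$. The member outputs $\hat h(\hat x_t)$, which for the choices above is within $58\epsilon$ of $f_t$. ■

The converse is a memory of about $M(\epsilon,\lambda)$ bits, each of which can be read in about $1/\lambda$ steps.

**Theorem 8** *Suppose that $1/2\le\rho\le1$, $0<\lambda\le1$, $\lambda\ge1-\rho$, and $0<\epsilon\le\epsilon_0(k)$. There are $J\ge cM(\epsilon,\lambda)$ input words $\omega_j$ of a common length $\ell\in[1/\lambda,C/\lambda]$, and systems $f^\theta\in F_\rho$ indexed by $\theta\in\{\pm1\}^J$, with the following properties.*

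1. *All the systems have $x_0=0$ and the same linear output map.*
2. *In $f^\theta$, the word $\omega_j$ takes state $0$ to state $0$ and produces the output $a_j+\theta_j\zeta$. The vectors $a_j,\zeta\in\mathbb R^\ell$ do not depend on $\theta$, and $c\ell\epsilon^2\le\sum_t\zeta_t^2\le\ell\epsilon^2$.*

**Proof:** Put $\kappa=1/(32k6^k)$ and $\epsilon_0=\kappa/10$. Let $\varphi$ define a smallest cap of width $\lambda$, let $\varphi(w)=\|w\|=1$, and put $H=\ker\varphi$. The system will accumulate a signal along $w$.

*Addresses.* Write volume as $ds\times\mu$ in the coordinates $sw+y$, $y\in H$. Let $S=\{y\in H:\|w+y\|\le1+\lambda\}$. The cap contains $(1-s)(w+y/4)$ for $y\in S$ and $\lambda/4\le s\le\lambda/2$. Also $B\subseteq[-w,w]+2(B\cap H)$. Hence
$$v(\lambda)\ge c\lambda\,\mu(S),\qquad\mu(B\cap H)\ge2^{-k}.\tag{4}$$

Choose a maximal set $Y\subseteq\frac\kappa2B\cap H$ such that $y-y'\notin2\epsilon S$ for all distinct $y,y'\in Y$. The sets $y\pm2\epsilon S$ cover $\frac\kappa2B\cap H$, so $|Y|\ge c\epsilon^{1-k}\lambda/v(\lambda)$. Define
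$$A=\{5j\epsilon w+y:\ j\in\mathbb Z,\ 1\le j\le\kappa/(10\epsilon),\ y\in Y\}\subset\kappa B.$$
We claim that, for distinct $z,z'\in A\cup\{0\}$ and $|s|,|s'|\le\epsilon$,
$$\|(z+sw)-(z'+s'w)\|\ge|s-s'|+\lambda\epsilon.\tag{5}$$
If $\varphi(z)\ne\varphi(z')$, the left side is at least $3\epsilon$. Otherwise we may assume $s\ge s'$. Since $z-z'\notin2\epsilon S$, we have $\|2\epsilon w+z-z'\|>2\epsilon(1+\lambda)$. Subtracting $(2\epsilon-s+s')w$ proves (5).

*Stored bits.* Let $Q$ be a grid of spacing $4\lambda\epsilon$ in $[\frac12,1]\times[-1,1]^{p-1}$, with at least $c(\lambda\epsilon)^{-p}$ points. Index the bits by $A\times Q$, so that $J\ge cM(\epsilon,\lambda)$. For $z\in A$, $u\in Q$ and $|s|\le\epsilon$, set
$$\psi(z+sw,u)=s+\theta_{z,u}\lambda\epsilon/2,\qquad\psi(sw,u)=0.$$
This function is 1-Lipschitz for the metric $\|x-x'\|+|u-u'|/4$. Indeed, (5) handles distinct addresses in $A$, and the spacing of $Q$ handles a common address. The segment at $0$ is at distance at least $3\epsilon$ from the others. Extend $\psi$ to $\mathbb R^k\times U$ with the same Lipschitz constant (McShane's theorem), and truncate it to $[-2\epsilon,2\epsilon]$.

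*A map for loading addresses.* Let $\pi(x)=x/\max\{1,\|x\|\}$, which is 2-Lipschitz in any norm. Let $\tau(x)$ be $\varphi(x)$ truncated at $\pm(1/4-\|x\|)_+$, so that $\tau$ is 1-Lipschitz and $|\tau|\le1/8$. Put
$$T(x)=\tfrac12\big(\pi(x)+\tau(x)w\big).$$
This map is nonexpansive on $B$, where $\pi$ is the identity, and outside $\frac14B$, where $\tau=0$. It is therefore nonexpansive everywhere, and $\|T(x)\|\le9/16$. On $\frac18B$ it equals the linear map $Px=\frac12(x+\varphi(x)w)$. We have $Pw=w$, $\|P\|\le1$ and $\|P^{-1}\|\le3$.

Put $\tilde b_i=\rho^{-1}(\rho P)^{i-k}b_i$, so that $\|\kappa\tilde b_i\|\le1/(32k)$. The $k$ segments $[-\kappa\tilde b_i,\kappa\tilde b_i]$ can be traced by a closed path from $0$ of length at most $1/8$. So there is a $\frac14$-Lipschitz curve $\gamma$ on $[-1,1]$ that traces them during $[-1,-\frac12]$, starting from $0$, and vanishes afterwards.

*The system.* Let $u^1$ be the first input coordinate, and let $\chi$ be $u^1+\frac12$ truncated to $[0,1]$. Take $h=\varphi$ and
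$$g(x,u)=\rho\Big[(1-\chi)\big(T(x)+\gamma(u^1)\big)+\chi\,\psi(x,u)\,w\Big].$$
This map takes values in $B$ and is $\rho$-Lipschitz in $x$. Its Lipschitz constant in $u$ is at most $\frac9{16}+\frac1{32}+2\epsilon+\frac14<1$. Thus the system belongs to $F_\rho$.

*Reading a bit.* Suppose that the state is $sw$ with $|s|\le\epsilon$, and let $z=\sum_iz^ib_i\in A\cup\{0\}$. Apply $k$ inputs with $u^1\le-\frac12$, the $i$-th chosen so that $\gamma(u^1)=z^i\tilde b_i$. The state stays in $\frac18B$ and arrives at $z+\rho^ksw$. One further input $u\in Q$ takes it to
$$\rho\big(\rho^ks+\theta_{z,u}\lambda\epsilon/2\big)w$$
if $z\in A$, and to $0$ if $z=0$. Call these $k+1$ steps a cycle at $(z,u)$.

The word for the bit $(z,u)$ consists of $L=\lceil1/\lambda\rceil$ cycles at $(z,u)$ and then one cycle at $(0,u)$. After $i\le L$ cycles the state is $s_iw$, where
$$s_i=\theta_{z,u}\,\frac{\rho\lambda\epsilon}2\sum_{j=0}^{i-1}\rho^{(k+1)j}.$$
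Since $L\lambda\le2$, we have $|s_i|\le\epsilon$ throughout. Since $\rho\ge\max\{\frac12,1-\lambda\}\ge e^{-2\lambda}$, we also have $|s_i|\ge ci\lambda\epsilon$.

Every intermediate state is a vector independent of $\theta$ plus $\theta_{z,u}\zeta_tw$, with $0\le\zeta_t\le\epsilon$ independent of $(z,u)$. Finally, $\sum_t\zeta_t^2\ge\sum_{i\le L}s_i^2\ge cL\epsilon^2$, and $\ell=(k+1)(L+1)$. ■

## 4 Smoothing with Random Noise

For $\rho\ge1/2$, define
$$r_n(\rho)=\begin{cases}\big(n(1-\rho)^{p-1}v(1-\rho)\big)^{-2/(d+2)}&\text{if }\rho\le1-r_n,\\ r_n&\text{if }|\rho-1|\le r_n,\\ \min\{\rho-1,1\}&\text{if }\rho\ge1+r_n.\end{cases}$$
By (2), the three expressions agree at the boundaries of their ranges.

**Theorem 9** *For every norm, every $n\ge n_0$ and every $\rho\ge1/2$,*
$$c\,r_n(\rho)\le R_n(\rho)\le C\Lambda\,r_n(\rho).$$

So $r_n$ is both the error for nonexpansive systems and the width of the window around $\rho=1$ in which a system is as hard to smooth as a nonexpansive one.

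In and above this window, the empirical estimators of [1] attain the bound. The same rate holds with modelling error if we use Audibert's *star estimator* [12]. It first computes an empirical estimate $\tilde f$. It then returns a point nearest to $y$ in the union of the segments joining $\tilde f$ to the points of $F_{\rho|u}$.

**Theorem 10** *Let $n\ge n_0$ and $r=\max\{\Lambda r_n,\rho-1\}$, and fix any input.*

1. *For every $f\in F_\rho$, every empirical estimator satisfies $E\|\hat f-f\|_n^2\le Cr$.*
2. *If $y=m+e$ for an arbitrary $m\in\mathbb R^n$, the star estimator satisfies*
$$E\|\hat f-m\|_n^2\le\inf_{f\in F_\rho}\|f-m\|_n^2+Cr.$$

The proof uses the offset method of [13]. For a bounded set $S\subset\mathbb R^n$ and $f^\circ\in\mathbb R^n$, put
$$\Omega(S,f^\circ)=E\sup_{f\in S}\Big(2\langle e,f-f^\circ\rangle_n-\tfrac19\|f-f^\circ\|_n^2\Big).$$

**Lemma 11** *If $S$ is finite, then $\Omega(S,f^\circ)\le36\sigma^2n^{-1}\log|S|$. If $\beta<2$ and $\log N(S,s\sqrt r)\le C_1nrs^{-\beta}$ for all $0<s\le1$, then $\Omega(S,f^\circ)\le C_2r$, where $C_2$ depends only on $C_1$, $\beta$ and $\sigma$.*

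**Proof:** For fixed $a$, the variable $V=2\langle e,a\rangle_n-\frac1{18}\|a\|_n^2$ satisfies $E\exp(nV/(36\sigma^2))\le1$. This proves the first claim, even with $\frac1{18}$ in place of $\frac19$.

For the second, let $f'$ be the point nearest to $f$ in a minimal $\sqrt r$-cover. Then $\frac19\|f-f^\circ\|_n^2\ge\frac1{18}\|f'-f^\circ\|_n^2-\frac r9$, so the cover contributes $O(r)$. Chaining through covers of radii $2^{-j}\sqrt r$ bounds $E\sup_f\langle e,f-f'\rangle_n$ by a constant times $\sigma r\sum_{j\ge0}2^{-j(1-\beta/2)}$. ■

**Proof: (of Theorem 10)** We first bound $\Omega(S,f^\circ)$, where $S$ is the union of all segments with endpoints in $F_{\rho|u}$. We always have $\Omega\le9\sigma^2$, so assume $r\le1$. Put
$$\beta=\frac{2(k+p)}{2p+k+1}\in[1,2).$$
For $s_0=r^{1/\beta}\le s\le1$, apply Theorem 5 with $\epsilon=s\sqrt r$ and $\lambda=rs^{-\beta}$. Lemma 4 gives
$$M(\epsilon,\lambda)\le Cs^{-d+\beta(p-1)+\beta(k+1)/2}M(\sqrt r,r)=Cs^{-\beta}M(\sqrt r,r).$$
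By (2) and $r\ge\Lambda r_n$, we have $M(\sqrt r,r)\le nr(r_n/r)^2\le nr/\Lambda$. Hence $F_{\rho|u}$ is covered by $\exp(Cnrs^{-\beta})$ cubes of half-side $60s\sqrt r$.

For $s<s_0$, subdivide the cubes obtained at $s_0$. The logarithm of their number is at most
$$Cn+n\log(2s_0/s)\le Cn(s_0/s)^\beta=Cnrs^{-\beta}.$$
Passing to $S$ requires two endpoints and one real parameter, and $nr\ge cn^{2/3}$. So $S$ satisfies the hypothesis of Lemma 11, and $\Omega(S,f^\circ)\le Cr$.

**1.** An empirical estimator satisfies $\|\hat f-f\|_n^2\le2\langle e,\hat f-f\rangle_n$. Thus $\frac89E\|\hat f-f\|_n^2\le\Omega(S,f)$.

**2.** Fix $f^\circ\in F_{\rho|u}$ and put $G=\|f^\circ-y\|_n^2-\|\hat f-y\|_n^2$. Comparing $\hat f$ with the midpoint of $\tilde f$ and $f^\circ$ gives $G\ge\frac14\|\tilde f-f^\circ\|_n^2$. Since $\hat f$ is the projection of $y$ on a segment containing $\tilde f$, we also have $G\ge\|\tilde f-\hat f\|_n^2$. Hence $G\ge\frac19\|\hat f-f^\circ\|_n^2$. Now
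$$\|\hat f-m\|_n^2-\|f^\circ-m\|_n^2=2\langle e,\hat f-f^\circ\rangle_n-G,$$
and the expectation of this is at most $\Omega(S,f^\circ)$. ■

The lower bound uses Assouad's lemma in the following form.

**Lemma 12** *Let $f^\theta\in\mathbb R^n$ for $\theta\in\{\pm1\}^J$, and let $T_1,\dots,T_J$ be disjoint sets of times. Suppose that changing one sign of $\theta$ changes $f^\theta$ by a vector whose sum of squares is at most $4/I$. Suppose also that $\sum_{t\in T_j}(f_t^\theta-f_t^{\theta'})^2\ge\eta$ whenever $\theta_j\ne\theta'_j$. Then every estimator has $\max_\theta E\|\hat f-f^\theta\|_n^2\ge cJ\eta/n$.*

**Proof:** Shifting the noise by $s$ moves its law by at most $Is^2/4$ in squared Hellinger distance. Neighbouring experiments are therefore at squared Hellinger distance at most one. By [14, Theorem 2.12], any estimate of $\theta$ makes at least $\frac J2(1-\frac{\sqrt3}2)$ errors in expectation, for some $\theta$. Estimate $\theta_j$ from the $f^{\theta'}$ nearest to $\hat f$ on $T_j$. An error then implies $\sum_{t\in T_j}(\hat f_t-f_t^\theta)^2\ge\eta/4$. ■

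**Proof: (of Theorem 9)** For $\rho\le1$, put $\lambda=\max\{1-\rho,r_n\}$ and $r=r_n(\rho)$. The definitions give
$$n^{-1/2}\le r\le\lambda,\qquad M(\sqrt r,\lambda)=nr.\tag{6}$$

*Upper bound.* For $\rho\ge1-r_n$, use Theorem 10, or the zero estimator if $\rho>2$. For smaller $\rho$, Theorem 5 with $\epsilon=\sqrt r$ gives a set $S$ of outputs with $\log|S|\le C\Lambda nr$. It contains some $f^\circ$ within $60\sqrt r$ of $f$. A point $\hat f\in S$ nearest to $y$ satisfies
$$\|\hat f-f\|_n^2\le\|f^\circ-f\|_n^2+2\langle e,\hat f-f^\circ\rangle_n.$$
It follows that $\frac79E\|\hat f-f\|_n^2\le\frac{11}9\|f^\circ-f\|_n^2+\Omega(S,f^\circ)\le C\Lambda r$.

*Lower bound for $\rho\le1+r_n$.* The classes increase with $\rho$, so we may assume $\rho\le1$. Apply Theorem 8 with $\epsilon=c_1\sqrt r$, for a small constant $c_1$. Repeating a word $\lceil\lambda/r\rceil$ times takes between $1/r$ and $C/r$ steps.

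By (6), there are at least $cnr$ words whose repetitions fit into $n$ steps. Apply these in turn, fix the unused bits, and pad with inputs having $u^1=-1$. Each bit affects only its own block, and flipping it changes the output by a sum of squares of order $c_1^2$. Lemma 12 gives $R_n(\rho)\ge cr$.

*Lower bound for $\rho\ge1+r_n$.* We may assume $\rho\le2$. Put $L=\lceil\log3/\log\rho\rceil\le C/(\rho-1)$, so that $L\le Cn^{1/3}$, and let $\epsilon=c_1/\sqrt L\le1/6$. Let $\Gamma_0(s)=3^{1/L}s$ and $\Gamma_1(s)=2\epsilon-|s|$, both truncated to $[-3\epsilon,3\epsilon]$. With $\varphi,w,\chi$ as in Theorem 8, take $h=\varphi$ and
$$g(x,u)=\big[(1-\chi)\Gamma_0(\varphi(x))+\chi\,\Gamma_1(\varphi(x))\big]w.$$
This satisfies (1) and takes values in $B$. Apply $J=\lfloor n/(L+1)\rfloor$ blocks, each made of $L$ inputs with $u^1=-1$ and one with $u^1=1$. Pad with $u^1=-1$.

Given $\theta$, define $s_{J+1}=0$ and $s_j=\theta_j(2\epsilon-s_{j+1})/3$, and start at $x_0=s_1w$. Then $\epsilon/3\le|s_j|\le\epsilon$ for $j\le J$, and block $j$ takes $s_jw$ to $s_{j+1}w$. Its first $L$ outputs have sign $\theta_j$ and modulus at least $\epsilon/3$.

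Flipping $\theta_j$ leaves $s_i$ unchanged for $i>j$, and changes it by at most $2\epsilon3^{i-j}$ for $i\le j$. The output therefore changes by a sum of squares at most $CL\epsilon^2=Cc_1^2$. For small $c_1$, Lemma 12 gives $R_n(\rho)\ge c/L\ge c(\rho-1)$. ■

Because the cover in Theorem 5 is causal, the same rate is available without seeing the future.

**Corollary 13** *Suppose that the noise is bounded, $n\ge n_0$ and $\rho\ge1/2$. There is a predictor $\hat f_t$, depending only on $u_1,\dots,u_t$ and $y_1,\dots,y_{t-1}$, with $E\|\hat f-f\|_n^2\le C\Lambda r_n(\rho)$ for every input and every $f\in F_\rho$.*

**Proof:** We may assume $\rho\le2$. Take $\mathcal E$ from Theorem 5 with $\epsilon^2=r_n(\rho)$ and $\lambda=\max\{|1-\rho|,r_n\}$. Then $\log|\mathcal E|\le C\Lambda nr_n(\rho)$. Squared loss is exp-concave on a bounded range. So the cumulative loss of the exponentially weighted average exceeds that of the best member of $\mathcal E$ by at most $C\log|\mathcal E|$ [15, Theorem 3.2]. Take expectations, using the independence of $e_t$ and $\hat f_t$. ■

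## 5 Systems Applications

For regular norms the bounds become explicit. We can also determine the covering number $N(F_1,n,\epsilon)=\max_uN(F_{1|u},\epsilon)$, which is the measure of complexity used in [1].

**Theorem 14** *Suppose that the norm is regular of type $q$. Put $a=p+(k-1)/q$ and $\nu=d+2a+2$. For $n\ge n_0$,*
$$R_n(\rho)\asymp\begin{cases}\min\big\{n^{-2/\nu},\ (n(1-\rho)^a)^{-2/(d+2)}\big\}&\text{if }1/2\le\rho<1,\\ n^{-2/\nu}+\rho-1&\text{if }1\le\rho\le2.\end{cases}$$
*Furthermore, for $n^{-1/d}\le\epsilon\le c$,*
$$\log N(F_1,n,\epsilon)\asymp n\,(n\epsilon^d)^{-1/(a+1)}.$$

**Proof:** Use the notation of (4). For $y\in H$ we have $\|w-y\|\ge1$, so regularity gives $\|w+y\|\le1+K\|y\|^q$. Hence $S\supseteq(\lambda/K)^{1/q}(B\cap H)$, and (4) yields $v(\lambda)\asymp\lambda^{1+(k-1)/q}$. Substitution in Theorem 9 proves the first claim.

For the second, put $\lambda=(n\epsilon^d)^{-1/(a+1)}$, so that $M(\epsilon,\lambda)\asymp n\lambda$. Theorem 5 at scale $\epsilon/60$ gives the upper bound.

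For the lower bound, apply Theorem 8 at scale $C_1\epsilon$. Select $J'=\min\{J,\lfloor n/\ell\rfloor\}$ words, and repeat each $\lfloor n/(J'\ell)\rfloor$ times, which fills at least half of the horizon. By the Varshamov–Gilbert bound [14, Lemma 2.9], there are $2^{J'/8}$ sign vectors at mutual Hamming distance at least $J'/8$. Their outputs are $cC_1\epsilon$ apart, with $c$ independent of $C_1$. Fix $C_1$ so that this exceeds $2\epsilon$. Then $J'\ge cn\lambda$ gives the result. ■

It remains to verify the table in the introduction.

**The $l_s$ norms with $1\le s\le2$** are regular of type $s$. Clarkson's inequality $\|w+y\|^s+\|w-y\|^s\le2(1+\|y\|^s)$ gives the first condition. The cap $x^1\ge1-\lambda$, in standard coordinates, has $\sum_{i>1}|x^i|^s\le s\lambda$, which gives the second. These norms realize every exponent between the two extremes.

**The $l_s$ norms with $2\le s<\infty$** are regular of type 2. The first condition follows from $\|w+y\|^2+\|w-y\|^2\le2+2(s-1)\|y\|^2$ [16], and the second from Lemma 4. The Euclidean case covers bounded recurrent networks with orthogonal state matrices and 1-Lipschitz coordinatewise activations, when the input and output gains are at most one. With a scalar input, the rate for the Euclidean class is $n^{-1/(k+2)}$, against $n^{-2/(k+3)}$ under a fixed contraction.

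**Polyhedral norms** are regular of type 1. The first condition is the triangle inequality. A functional maximized only at a vertex has homothetic small caps, of volume proportional to $\lambda^k$. The norms $l_\infty$ and $l_1$ arise for monotone systems that commute with the addition of constants or conserve mass [17]. The bounds following (2) show that no norm gives a slower rate $r_n$ than these, and none gives a faster one than the Euclidean norm.

The lower bounds concern the whole class and a worst-case input, so particular models or inputs may be easier. The estimators are not claimed to be computationally efficient. For norms that are not regular, we do not know whether the factor $\log n$ can be removed. It enters only through the size of the relay in Lemma 7.
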